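\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\QQ{{\mathbb{Q}}}
\def\CC{{\mathbb{C}}}
\def\KK{{\mathbb{K}}}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Deciding the null cone for bounded-arity actions of products of small groups via convex optimization on CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null cone problem for the group
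\[
G=GL_{d_1}\times GL_{d_2}\times\cdots\times GL_{d_n},
\]
where $n$ is part of the input and the $d_i$ are bounded by a constant.
The representation is a direct sum in which each summand, up to a character given in binary, involves a bounded number of factors.
This class contains linear programming and systems of tensors of any fixed order, and its weight margin can be exponentially small.
We give a randomized polynomial time algorithm over $\QQ$, and over $GF(p)$ with $p$ given in binary.
Over $GF(p)$ it also finds Kempf's optimal one-parameter subgroup.
As a consequence, exact moment polytope membership is in BPP for these actions, and also for tree tensor network states whose degrees, bond dimensions and local dimensions are bounded.
The algorithm solves a convex program exactly on a product of CAT(0) orthoscheme complexes, while inspecting only polynomially many of their vertices.
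\end{abstract}

\section{Introduction}

The subject of this paper is the {\em null cone problem}: given a linear action of a reductive group $G$ and a vector $v$, decide whether the origin lies in the closure of the orbit $Gv$.
The closure is taken over the algebraic closure of the ground field $\KK$.
If it does, $v$ is called {\em unstable}, and otherwise {\em semistable}.
Whether this problem, and the related problem of membership in {\em moment polytopes}, can be solved in polynomial time is a central question of algorithmic invariant theory; see~\cite{BFGOWW19}.

Two cases are well understood.
For a torus, the problem is linear programming.
For the left-right action of $SL_N\times SL_N$ on tuples of matrices, it asks whether a linear symbolic matrix has deficient noncommutative rank (nc-rank).

\begin{Thm}[\cite{GGOW,IQS,HH}]
The null cone problem for the left-right action can be solved in polynomial time over $\QQ$ and over finite fields.
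\end{Thm}

Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW} obtained this over $\QQ$ by operator scaling.
B\"urgisser et al.~\cite{BFGOWW18,BFGOWW19} extended scaling to general actions in characteristic zero.
Their running time for the exact problem is polynomial in the inverse of the {\em weight margin}.
This parameter can be exponentially small, already for tori, and Franks and Reichenbach~\cite{FR} showed that both the margin and the diameter of approximate solutions are obstacles for tensor actions.
For recent algorithms that optimize over moment polytopes approximately, see~\cite{DSW}.

The algorithms of Ivanyos, Qiao, and Subrahmanyam~\cite{IQS} and of Hamada and Hirai~\cite{HH} work in every characteristic.
The latter minimizes a convex function on the orthoscheme complex of a lattice of subspaces.
Both rely on bilinearity, as do their extensions to quiver representations~\cite{IOS}.
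In~\cite{HH}, bilinearity makes the objective submodular, so that there is an integral optimum and low accuracy suffices.
For tensors of order three these features are lost.

We solve the problem for a class of actions in which the two difficulties occur together: the group is noncommutative of unbounded dimension, and exponentially small violations matter.
Let $G=\prod_{i=1}^n GL_{d_i}$.
We call an action {\em $(d,k)$-local} if $d_i\le d$ for all $i$ and it has the form
\begin{equation}\label{eqn:action}
g\cdot(v_1,\ldots,v_m)=\bigl(\chi_1(g)\rho_1(g)v_1,\ldots,\chi_m(g)\rho_m(g)v_m\bigr),
\qquad \chi_j(g)=\prod_{i}(\det g_i)^{\chi_{ji}},
\end{equation}
where $\rho_j$ is a polynomial representation depending only on the $g_i$ with $i$ in a set $S_j$ of size at most $k$.
Each $\rho_j$ is given as a matrix of densely written polynomials that sends diagonal matrices to diagonal matrices.
The integers $\chi_{ji}$ are given in binary.
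Over $\QQ$, all coefficients are assumed to be integers.

The basic example puts a space $\KK^{d_i}$ on each vertex of a hypergraph, and a tensor on each hyperedge; the stability theory of such hyperquiver representations is treated in~\cite{Muller}.
Tensors of order two give the partitioned matrices of~\cite{IM} with bounded blocks.
The case $d=1$ is linear programming.

\begin{Thm}\label{thm:main}
Fix $d$ and $k$. The input is a $(d,k)$-local action and a vector $v\neq 0$.
\begin{itemize}
\item[(1)] Let $\KK=GF(p)$, where the prime $p$ is given in binary. The null cone problem is in RP. For unstable $v$, an optimal one-parameter subgroup in the sense of Kempf can be found in randomized polynomial time.
\item[(2)] Let $\KK=\QQ$. The null cone problem is in BPP. So is the problem of deciding whether a rational point, given in binary, belongs to the moment polytope of $v$.
\end{itemize}
\end{Thm}

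To our knowledge, this was not known even for $2\times2\times2$ tensors.
The method also reaches some representations of exponential dimension.
In Theorem~\ref{thm:TTN} we decide membership in the entanglement polytope~\cite{WDGC} of a tree tensor network state with bounded degrees and dimensions, for example an $n$-qubit matrix product state of bounded bond dimension.

The algorithm combines two ideas:
\begin{itemize}
\item a well-spread measure on subspaces has its barycenter in a known simplex;
\item if a good measure cannot be spread, then Lagrange multipliers reveal part of the unknown optimum.
\end{itemize}

\paragraph{Outline.}
We start from the Hilbert--Mumford criterion.

\begin{Thm}[\cite{MFK,Kempf}]\label{thm:HM}
Let $\KK$ be perfect and $G$ connected reductive.
A $\KK$-rational vector $v$ is unstable if and only if $\lim_{t\to0}\lambda(t)v=0$ for some one-parameter subgroup $\lambda$ defined over $\KK$.
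\end{Thm}

A one-parameter subgroup gives a weighted flag in each $\KK^{d_i}$.
As in~\cite{HH}, we view a weighted flag as a point of an orthoscheme complex, which is a CAT(0) space.
The criterion then becomes a convex program on a product of $n$ such complexes, each constraint involving few factors.

Over a fixed finite field this program is solved by a known principle, due to Thapper and \v{Z}ivn\'y~\cite{TZ} for valued constraint satisfaction.
One chooses a probability distribution of solutions for each constraint, requires the marginals to agree, and applies a symmetric averaging operation.
Here that operation is the barycenter.
The resulting linear program has an equation for each subspace, so it is exponentially large over $GF(p)$ and infinite over $\QQ$.
Large domains were handled in~\cite{IYY} for a class of binary constraints, and submodular functions on products of finite modular lattices were recently treated in~\cite{Mod}.
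Our constraints are of neither kind, since their boundaries may cut through simplices.

We require the marginals to agree only on a short list of {\em test subspaces}.
Additional {\em spread inequalities} force every barycenter to consist of test subspaces.
Every solution of this small program therefore rounds to a true solution.
If the result is not optimal, the multipliers of the spread inequalities put constant weight on subspaces in special position with respect to the unknown optimum, and we sample from them.
Progress is measured by linear spans in Pl\"ucker space.
This way of collecting an unknown solution piece by piece follows Clarkson's algorithm for linear programming~\cite{Clarkson}.
The number of rounds depends only on $n,d,k$.

The algorithm has clear limits.
The degree of its running time grows very rapidly with $d$ and $k$.
It does not solve the general null cone problem: it says nothing about a single $N\times N\times N$ tensor with $N$ unbounded, and it does not replace the nc-rank algorithms for large matrices.
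Over $\QQ$ it decides the problem without producing a one-parameter subgroup.

\paragraph{Organization.}
Section~\ref{sec:pre} collects facts on orthoscheme complexes, barycenters, and polynomial equations in few variables.
Section~\ref{sec:algorithm} gives the algorithm over $GF(p)$.
Section~\ref{sec:Q} treats $\QQ$ and moment polytopes.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\ldots,n\}$.
Throughout, $d$ and $k$ are constants, and the word ``polynomial'' allows a degree depending on them.

\subsection{Geometry of subspace lattices}

\subsubsection{The orthoscheme complex}
Let $V$ be a $\KK$-vector space of dimension at most $d$, and let ${\cal L}$ be its lattice of subspaces.
A {\em measure} is a finitely supported probability measure on ${\cal L}$.
We write it as a formal convex combination, and identify a subspace with its point mass.
The {\em orthoscheme complex} $K({\cal L})$ consists of the measures supported on chains.

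Let $g$ be an ordered basis of $V$, and let $Y_a(g)$ be the span of its first $a$ vectors.
A vector $\xi\in\RR^{\dim V}$ defines a {\em filtration} $x=(g,\xi)$, whose term $x^{\ge c}$ is spanned by the basis vectors of weight $\xi_a\ge c$.
If all weights lie in $[0,1]$, we identify $x$ with the point $\int_0^1x^{\ge c}\,dc$ of $K({\cal L})$.
For nonincreasing $\xi$, this point gives mass $\xi_a-\xi_{a+1}$ to $Y_a(g)$, where $\xi_0=1$ and $\xi_{\dim V+1}=0$.
The points with a fixed $g$ form the {\em cube} of $g$.

\begin{Prop}[\cite{CCHO}; see {\cite[Section 2.2]{HH}}]\label{prop:K}
$K({\cal L})$ has a complete CAT(0) metric in which $\xi\mapsto(g,\xi)$ is an isometric embedding of the Euclidean unit cube, for every $g$.
Any two points lie in a common cube.
\end{Prop}

Products of such complexes carry the $\ell_2$-product metric and are again complete CAT(0).
A subset is {\em convex} if it contains the geodesic between any two of its points.
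The notation $\conv$, in contrast, always refers to ordinary convex combinations of measures.

For measures $\mu,\nu$ define
\[
\ip{\mu}{\nu}:=\sum_{Y,U}\mu(Y)\nu(U)\dim(Y\cap U),\qquad \tr\mu:=\ip{\mu}{V},
\]
and define the {\em spectrum} $\xi(\mu)$ by $\xi(\mu)_a:=\mu\{Y\mid\dim Y\ge a\}$.
The spectrum of a point of $K({\cal L})$ is its sorted weight vector.
On a cube the pairing is the Euclidean inner product. Hence
\begin{equation}\label{eqn:dist}
\dist(x,y)^2=\ip xx-2\ip xy+\ip yy\qquad(x,y\in K({\cal L})).
\end{equation}

\subsubsection{Supermodular functions and barycenters}
Call $\psi:{\cal L}\to\RR$ {\em admissible} if it takes finitely many values, $\psi(0)=0$,
\[
\psi(W)+\psi(W')\le\psi(W\cap W')+\psi(W+W')
\]
for all $W,W'$, and $0\le\psi(W')-\psi(W)\le\dim W'-\dim W$ for $W\subseteq W'$.
For a measure $\mu$, the function $\ip\mu\cdot$ is admissible.
The {\em polygon} of $\psi$ is the upper boundary of the convex hull of the points $(\dim W,\psi(W))$.
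The following lemma is the usual Harder--Narasimhan construction.

\begin{Lem}\label{lem:HN}
Let $\psi$ be admissible.
Each vertex of its polygon comes from exactly one subspace, called a {\em vertex subspace}.
These subspaces form a chain, and each is the unique maximizer of $\psi-c\dim$ for some $c\in\RR$.
\end{Lem}
\begin{proof}
Put $\psi_c:=\psi-c\dim$.
Let $W$ maximize $\psi_c$ and $W'$ maximize $\psi_{c'}$, with $c>c'$. Supermodularity gives
\[
\psi_c(W\cap W')+\psi_{c'}(W+W')\ge\psi_c(W)+\psi_{c'}(W')+(c-c')(\dim W-\dim W\cap W').
\]
Thus $W\subseteq W'$.
For each vertex there is an open interval of $c$ for which the maximizers of $\psi_c$ are exactly the subspaces over that vertex.
All claims follow.
\end{proof}

Let $0=C_0\subset C_1\subset\cdots\subset C_l=V$ be a chain that lies on the polygon and contains all vertex subspaces.
Let $\sigma_r$ be the slope between $C_{r-1}$ and $C_r$, so that $1\ge\sigma_1\ge\cdots\ge\sigma_l\ge0$.
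With $\sigma_0:=1$ and $\sigma_{l+1}:=0$, put
\begin{equation}\label{eqn:b}
b(\psi):=\sum_{r=0}^l(\sigma_r-\sigma_{r+1})C_r\in K({\cal L}).
\end{equation}
This point is supported on vertex subspaces and does not depend on the chain.
Summation by parts gives $\tr b(\psi)=\psi(V)$.
The {\em barycenter} of a measure $\mu$ is $\bary\mu:=b(\ip\mu\cdot)$.

\begin{Lem}\label{lem:bar}
\begin{itemize}
\item[(1)] $\bary\mu$ is the unique minimizer of $\ip yy-2\ip\mu y$ over $y\in K({\cal L})$.
\item[(2)] $\tr\bary\mu=\tr\mu$ and $\|\xi(\bary\mu)\|\le\|\xi(\mu)\|$.
\item[(3)] Let $\Omega\subseteq\prod_{i\in S}K({\cal L}_i)$ be closed and convex. If $(\mu_i)_{i\in S}\in\conv\Omega$, then $(\bary\mu_i)_{i\in S}\in\Omega$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). We have
\[
\ip yy-2\ip\mu y=-2\int_0^1\bigl(\ip{\mu}{y^{\ge c}}-c\dim y^{\ge c}\bigr)\,dc.
\]
For $\sigma_{r+1}<c<\sigma_r$, the unique subspace maximizing the integrand is $C_r=(\bary\mu)^{\ge c}$.

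(2). The trace was computed above.
For $y=\bary\mu$, summation by parts gives $\ip\mu y=\sum_r\sigma_r^2(\dim C_r-\dim C_{r-1})=\|\xi(y)\|^2$.
From $\dim(Y\cap U)\le\min(\dim Y,\dim U)$ we get $\ip\mu y\le\xi(\mu)\cdot\xi(y)$.
Now apply Cauchy--Schwarz.

(3). Write $(\mu_i)=\sum_t\alpha_tx^t$ with $x^t\in\Omega$.
By (1) and (\ref{eqn:dist}), $(\bary\mu_i)$ is the unique minimizer of $y\mapsto\sum_t\alpha_t\dist(x^t,y)^2$.
The nearest point projection onto $\Omega$ is nonexpansive~\cite[Proposition II.2.4]{BrHa} and fixes each $x^t$.
So it fixes the minimizer.
\end{proof}

\subsection{Algebraic sets in few variables}

\subsubsection{Zero patterns}
Our access to the field is through the following theorem.

\begin{Thm}[\cite{HW}]\label{thm:HW}
Fix the number of variables.
There is a randomized algorithm that decides whether given polynomials over $GF(p)$ have a common zero over $GF(p)$, and finds one if so.
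Its running time is polynomial in the number of polynomials, their degrees, and $\log p$.
\end{Thm}

By repetition, its error probability can be made exponentially small.
We assume in the analysis that all calls are answered correctly, and account for errors at the end.

The {\em zero pattern} of a list of polynomials at a point is the set of those that vanish there.
For $M$ polynomials of degree at most $\delta$ in $\nu$ variables, there are at most $\binom{M\delta+\nu}{\nu}$ zero patterns~\cite{RBG}.

\begin{Lem}\label{lem:patterns}
For a fixed number of variables, one can compute in randomized polynomial time a point for each zero pattern that occurs over $GF(p)$.
\end{Lem}
\begin{proof}
Add the polynomials one at a time, and test both extensions of each pattern found so far by Theorem~\ref{thm:HW}.
The nonvanishing conditions are expressed by one equation $z\prod f=1$ in a new variable $z$.
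\end{proof}

In particular, we can search for a basis or a subspace satisfying conditions that are read off from a zero pattern.
Dimensions of intersections with given subspaces are of this kind, being determined by the vanishing of minors.

\subsubsection{Flats}\label{subsub:flats}
Fix the constants
\[
D:=2^{kd^2},\qquad s:=2d^2D,\qquad \kappa:=2^{sD}.
\]
Let $X$ be a set with a map $\omega$ to the projective space of a vector space of dimension at most $D$.
A {\em flat} of $X$ is the preimage of a linear subspace.
The {\em rank} of a subset of $X$ is the dimension of the linear span of its image.
The flat {\em spanned} by the subset is the preimage of that span.
A proper subflat of a flat has strictly smaller rank.
We use two examples.
\begin{itemize}
\item[(a)] $X=\Gr_e(V)$ is the set of $e$-dimensional subspaces of $V$, and $\omega$ is the Pl\"ucker map.
\item[(b)] $X$ is a set of tuples $g=(g_i)$ of at most $k$ bases, specified by zero patterns, and $\omega(g)$ is the tensor product of the Pl\"ucker vectors of all $Y_a(g_i)$.
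\end{itemize}
In (a), the set $\{U\mid\dim(U\cap Y)\ge c\}$ is a flat for each $Y$ and $c$.
Indeed, for $0\le c\le e$, a basis adapted to $U$ and $Y$ shows that the condition is equivalent to $\omega(U)\in\bigwedge^cY\wedge\bigwedge^{e-c}V$.
Consequently, in (b), the set $\{g\mid\dim(U\cap Y_a(g_i))\ge c\}$ is a flat for each $U,i,a,c$.

A nonempty flat is {\em thick} if it contains a sequence of $s$ elements, called its {\em sample}, such that each proper subflat contains fewer than $D$ terms.
A flat of rank one is thick, as terms may repeat.

\begin{Lem}\label{lem:pieces}
Every flat is a union of at most $\kappa$ thick flats, called its {\em pieces}.
In examples (a) and (b) over $GF(p)$, the pieces can be computed in randomized polynomial time, each with a sample and a spanning set of size at most $D$.
\end{Lem}
\begin{proof}
In a nonempty flat $\Gamma$, choose $x_1,x_2,\ldots$ so that $x_t$ lies in no proper subflat of $\Gamma$ spanned by earlier terms.
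Suppose that $s$ terms are found.
The terms lying in a given proper subflat have linearly independent images, so there are fewer than $D$ of them.
Thus $\Gamma$ is thick.
Otherwise $\Gamma$ is covered by fewer than $2^s$ proper subflats, and we recurse on these.
The recursion has depth at most $D$.
Each choice, and the greedy choice of a spanning set, is made by Lemma~\ref{lem:patterns}.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

\subsection{Null cone membership is convex optimization}
Let ${\cal L}_i$ be the lattice of subspaces of $V_i=\KK^{d_i}$.
Write $G_S:=\prod_{i\in S}GL_{d_i}(\KK)$.
For $g\in G_S$, the {\em chamber} $\sigma(g)$ is the set of points $(g_i,\xi_i)_{i\in S}$ of $\prod_{i\in S}K({\cal L}_i)$ with each $\xi_i$ nonincreasing.

A {\em description} of a set $\Omega\subseteq\prod_{i\in S}K({\cal L}_i)$ is a list of polynomials $f_r(g)$, each paired with a rational linear inequality in $\xi$, having the following property.
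For every $g$, a point $(g,\xi)\in\sigma(g)$ belongs to $\Omega$ exactly when $\xi$ satisfies all inequalities whose polynomials are nonzero at $g$.
We will solve the following problem ({\em minimum norm point; MNP}):
\begin{eqnarray*}
{\rm MNP}:\quad{\rm Min.}&&F(x):=\sum_{i=1}^n\gamma_i\|\xi(x_i)-\tfrac12{\bf 1}\|^2\\
{\rm s.t.}&&(x_i)_{i\in S_j}\in\Omega_j\quad(j\in[m]),\\
&&(\tr x_i)_{i\in[n]}\in\Pi,\qquad x_i\in K({\cal L}_i)\quad(i\in[n]).
\end{eqnarray*}
Here $d_i\le d$, $|S_j|\le k$, the $\gamma_i$ are nonnegative rationals, and $\Pi$ is a rational polyhedron given by inequalities.
Each $\Omega_j$ is given by a description and is promised to be closed and convex.
Only finitely many different quadratic programs arise from the chambers, so a feasible instance has an optimal solution.

\begin{Thm}\label{thm:MNP}
Fix $d,k$ and let $\KK=GF(p)$.
There is a randomized polynomial time algorithm that returns either a feasible solution of MNP or nothing.
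On a feasible instance, it returns an optimal solution with probability at least $3/4$.
\end{Thm}

We first derive Theorem~\ref{thm:main}~(1) from this.
Let $u$ be a vector in a rational representation $\rho$ of $G$, whose $r$-th coordinate has weight $w_r$.
For a tuple of filtrations $x=(g,\xi)$ with real weights, put $\tr x_i:=\sum_a\xi_{ia}$ and
\begin{equation}\label{eqn:ord}
\ord_u(x):=\min\{w_r\cdot\xi\mid(\rho(g^{-1})u)_r\ne0\}.
\end{equation}
For integral $\xi$, this is the order of vanishing of $\lambda(t)u$ at $t=0$, where $\lambda(t)=g\,{\rm diag}(t^\xi)g^{-1}$.

It is standard that $\ord_u$ depends only on the filtrations~\cite{MFK,Kempf}.
To see it, note that the module $\lambda_i(t)^{-1}V_i[[t]]=\sum_ct^{-c}x_i^{\ge c}[[t]]$ is determined by $x_i$.
So two choices of $\lambda$ differ by a left factor that is invertible over $\KK[[t]]$.
Real weights follow by scaling and continuity.
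By (\ref{eqn:ord}), $\ord_u$ is concave in $\xi$ for every $g$, and Lipschitz with a constant independent of $g$.

Consider the problem
\begin{eqnarray*}
{\rm HM}:\quad{\rm Min.}&&\sum_i\|\xi_i\|^2\\
{\rm s.t.}&&\sum_ja_{lj}\ord_{v_j}(x)+\sum_ic_{li}\tr x_i\ge b_l\quad(l=1,2,\ldots),
\end{eqnarray*}
over all tuples of filtrations $x=(g,\xi)$.
The $v_j$ are nonzero vectors in the representations $\rho_j$ of (\ref{eqn:action}).
The finitely many coefficients are integers given in binary, with $a_{lj}\ge0$.

\begin{Lem}\label{lem:reduce}
HM reduces in polynomial time to MNP with $k$ replaced by $k+1$.
The inequalities of the resulting instance depend only on the weights and the coefficients $a,b,c$.
\end{Lem}
\begin{proof}
For each $j$ introduce a real variable $t_j$, viewed as a filtration of a new one-dimensional space.
Impose $\ord_{v_j}(x)\ge t_j$, and replace $\ord_{v_j}(x)$ by $t_j$ in the other constraints.
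As $a_{lj}\ge0$, this is an equivalent problem.

For fixed $g$ it is a convex quadratic program in $(\xi,t)$, whose constraints come from one fixed list of polynomial size.
If feasible, it has an optimal solution of polynomial bit-length~\cite{KTK}.
Hence we may restrict all variables to $[-B,B]$ for a known integer $B$ of polynomial bit-length.
Substitute $\xi=B(2\xi'-{\bf1})$ and $t=B(2t'-{\bf1})$.
The linear constraints define $\Pi$.
Up to a positive factor the objective is $F$, with $\gamma_i=1$ on the old factors and $\gamma_i=0$ on the new ones.

The condition $\ord_{v_j}(x)\ge t_j$ defines a closed convex set, by Proposition~\ref{prop:K} and the properties of $\ord$ above.
It is described by the polynomials $f_r(g)=(\rho_j({\rm adj}\,g)v_j)_r$ and the inequalities $w_r\cdot\xi\ge t_j$.
Here the adjugate is taken in each factor.
It gives the same zero pattern as the inverse, because scalar matrices act diagonally.
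\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}~(1).}
Drop the zero summands of $v$, and use the constraints
\[
\ord_{v_j}(x)+\sum_i\chi_{ji}\tr x_i\ge1\qquad(j\in[m]),
\]
which together say $\ord_v(x)\ge1$.
By homogeneity and Theorem~\ref{thm:HM}, they are feasible exactly when $v$ is unstable.
An optimal solution maximizes $\ord_v(x)/\|\xi\|$, which is Kempf's optimality condition~\cite{Kempf} for the standard norm.
The algorithm below returns rational weights, and clearing denominators gives the one-parameter subgroup.
\qed

\medskip
Special linear factors are covered as well, by adding the constraints $\tr x_i=0$.

\subsection{A sampling algorithm for MNP}
Let $\KK=GF(p)$.
By adding trivial constraints, we assume that each $i$ lies in some $S_j$, and we fix such an index $j(i)$.

\subsubsection{The forest of flats}
Let $\Gamma$ be a thick flat of $\Gr_e(V_i)$ of rank at least two. For $Y\in{\cal L}_i$ define
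\[
\psi_\Gamma(Y):=\min_{U\in\Gamma}\dim(U\cap Y),\qquad
\Gamma[Y]:=\{U\in\Gamma\mid\dim(U\cap Y)>\psi_\Gamma(Y)\}.
\]
Thus $\Gamma[Y]$ consists of the members of $\Gamma$ in special position with respect to $Y$.
It is a proper subflat of $\Gamma$.
In particular, the minimum is attained on any spanning set of $\Gamma$.

\begin{Lem}\label{lem:chain}
The function $\psi_\Gamma$ is admissible.
A chain $0=C_0\subset\cdots\subset C_l=V_i$ that contains all vertex subspaces, and is maximal among chains on the polygon of $\psi_\Gamma$, can be found in randomized polynomial time.
\end{Lem}
\begin{proof}
Given $Y,Y'$, the sample has a term $U$ outside both $\Gamma[Y\cap Y']$ and $\Gamma[Y+Y']$, since $s\ge2D$. Then
\begin{align*}
\psi_\Gamma(Y)+\psi_\Gamma(Y')&\le\ip UY+\ip U{Y'}\le\ip U{Y\cap Y'}+\ip U{Y+Y'}\\
&=\psi_\Gamma(Y\cap Y')+\psi_\Gamma(Y+Y').
\end{align*}
The other conditions for admissibility are preserved by taking minima.
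Lemma~\ref{lem:patterns} gives a maximizer of $\psi_\Gamma$ in each dimension, and hence the polygon and its vertex subspaces.
The same lemma lets us insert further subspaces on the polygon as long as possible.
\end{proof}

Fix such a chain for $\Gamma$. For $Y\in{\cal L}_i$ put
\begin{equation}\label{eqn:Yr}
Y_{(r)}:=(Y\cap C_r)+C_{r-1}\qquad(r\in[l]).
\end{equation}
We call $Y$ {\em active} for $\Gamma$ if $Y_{(r)}\notin\{C_{r-1},C_r\}$ for some $r$.
This property is determined by the numbers $\dim(Y\cap C_r)$.

For each $i$, the algorithm keeps a forest whose nodes are thick flats.
The roots have depth $0$ and are the pieces of $\Gr_e(V_i)$ for $0<e<d_i$.
A node of rank one is a single subspace and is called a {\em leaf}.
Every other node $\Gamma$ is {\em inner}.
It carries a set $Z(\Gamma)\subseteq\Gamma$, which is initially empty.
Its children are the pieces of the following flats:
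\begin{itemize}
\item the flats $\Gamma[C_r]$, where $C_r$ runs over the chain of $\Gamma$;
\item the proper subflats of $\Gamma$ spanned by subsets of $Z(\Gamma)$.
\end{itemize}
When $Z(\Gamma)$ grows, new children are added together with their subtrees, and old nodes are kept.
Ranks decrease along the forest, so all depths are less than $D$.
The number of children of $\Gamma$ is at most
\begin{equation}\label{eqn:children}
\kappa\bigl(d+(|Z(\Gamma)|+1)^D\bigr).
\end{equation}

Let ${\cal T}_i$ consist of $0$, $V_i$, and the leaves. Its members are the {\em test subspaces}.
A subspace $U$ is {\em free} at an inner node $\Gamma$ if it belongs to $\Gamma$ and to no child of $\Gamma$.
By descending from a root, we see that every subspace outside ${\cal T}_i$ is free at some inner node.

\subsubsection{The quadratic program}
Let ${\cal U}_i$ consist of ${\cal T}_i$ and the chains and spanning sets of all inner nodes for $i$.
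The {\em profile} of $g\in G_{S_j}$ records the zero pattern at $g$ of the description of $\Omega_j$, and all numbers $\dim(U\cap Y_a(g_i))$ with $i\in S_j$ and $U\in{\cal U}_i$.
Partition $G_{S_j}$ by profile, and decompose each class into pieces as in example (b).
Let ${\cal G}_j$ be the set of all terms of the samples of these pieces.

Let $Q$ be the set of families of measures $\mu=(\mu_{ji})_{j\in[m],\,i\in S_j}$ such that
\begin{itemize}
\item[(Q1)] $(\mu_{ji})_{i\in S_j}\in\conv\bigcup_{g\in{\cal G}_j}(\Omega_j\cap\sigma(g))$ for each $j$;
\item[(Q2)] $\ip{\mu_{ji}}{U}=\ip{\mu_{j(i)i}}{U}$ for all $j$, $i\in S_j$, and $U\in{\cal T}_i$;
\item[(Q3)] $(\tr\mu_{j(i)i})_{i\in[n]}\in\Pi$.
\end{itemize}
Each $\Omega_j\cap\sigma(g)$ is a polytope of measures, so $Q$ is a polytope.
For $i\in S_j$, an inner node $\Gamma$ for $i$, and a subspace $U$ free at $\Gamma$, define
\[
\varphi_{j,\Gamma,U}(\mu):=\sum_{Y\text{ active for }\Gamma}\mu_{ji}(Y)\Bigl({\bf1}\bigl[U\in\Gamma[Y]\bigr]-\frac1{d^2}\Bigr).
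\]
The inequalities $\varphi_{j,\Gamma,U}\le0$ are the {\em spread inequalities}. Consider
\begin{eqnarray*}
{\rm QP}:\quad{\rm Min.}&&F(\mu):=\sum_i\gamma_i\|\xi(\mu_{j(i)i})-\tfrac12{\bf1}\|^2\\
{\rm s.t.}&&\mu\in Q,\qquad\varphi_{j,\Gamma,U}(\mu)\le0\quad\mbox{for all }j,\Gamma,U.
\end{eqnarray*}
Let ${\rm val}$ be its optimal value, with ${\rm val}=\infty$ if it is infeasible.
A {\em multiplier} is a finitely supported vector $\eta=(\eta_{j,\Gamma,U})\ge0$ such that
\begin{equation}\label{eqn:mult}
\mu\in Q,\ F(\mu)<{\rm val}\quad\Longrightarrow\quad\sum\eta_{j,\Gamma,U}\,\varphi_{j,\Gamma,U}(\mu)>0.
\end{equation}
For an inner node $\Gamma$ at which $\eta$ does not vanish, let $\pi_\Gamma$ be the probability distribution on free subspaces that is proportional to $U\mapsto\sum_j\eta_{j,\Gamma,U}$.

\begin{Prop}\label{prop:size}
A multiplier, and an optimal solution of QP if it is feasible, can be computed in randomized time polynomial in the input size and the number of nodes.
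\end{Prop}

\begin{Prop}\label{prop:round}
From a feasible solution $\mu$ of QP, one can compute in polynomial time a feasible solution $x$ of MNP with $F(x)\le F(\mu)$.
\end{Prop}

\begin{Prop}\label{prop:progress}
Let $x^*=(g^*,\xi^*)\in\sigma(g^*)$ be feasible for MNP with $F(x^*)<{\rm val}$, and let $\eta$ be a multiplier.
Then there are an index $i$, an inner node $\Gamma$ for $i$, and $a\in[d_i]$ such that $\pi_\Gamma$ is defined and
\[
\pi_\Gamma\bigl(\Gamma[Y_a(g_i^*)]\bigr)>\frac1{2d^2}.
\]
\end{Prop}

We postpone the proofs to Section~\ref{subsub:proofs} and first complete the algorithm.

\subsubsection{The main loop}
Proposition~\ref{prop:progress} suggests adding a sample of $\pi_\Gamma$ to $Z(\Gamma)$ at every node.
Doing so in every round could create nodes faster than it makes progress.
We therefore update shallow nodes far less often than deep ones.
Define
\[
N_0:=\kappa dn,\qquad u_\ell:=20d^3D^2N_\ell,\qquad N_{\ell+1}:=\kappa N_\ell\bigl(d+(2u_\ell+1)^D\bigr),
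\]
and $R:=u_{D-1}$.
For $\ell<D$ these numbers are polynomial in $n$, and $u_\ell\le R$.

\begin{description}
\item[Algorithm: Spread-and-Sample]
\item[0:] Build the forests, with all sets $Z(\Gamma)$ empty.
\item[1:] Solve QP and compute a multiplier. If QP is feasible, round its optimal solution by Proposition~\ref{prop:round} and record the result.
\item[2:] Independently for each $\ell=0,1,\ldots,D-1$, {\em select} depth $\ell$ with probability $u_\ell/R$. At each inner node $\Gamma$ of a selected depth for which $\pi_\Gamma$ is defined, draw $U$ from $\pi_\Gamma$ and add it to $Z(\Gamma)$.
\item[3:] If $R$ rounds have been executed, or some depth $\ell$ has been selected more than $2u_\ell$ times, then stop and return the best recorded solution, if any. Otherwise extend the forests and go to step 1.
\end{description}

\paragraph{Proof of Theorem~\ref{thm:MNP}.}
At the start of any round, $|Z(\Gamma)|\le2u_\ell$ for all inner nodes of depth $\ell$.
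By (\ref{eqn:children}) and induction, there are then at most $N_\ell$ nodes of depth $\ell$.
So the running time is polynomial.

Suppose that MNP is feasible, and fix an optimal solution $x^*\in\sigma(g^*)$.
Call a round {\em bad} if it does not record an optimal solution.
In a bad round $F(x^*)<{\rm val}$, by Proposition~\ref{prop:round}.
Before step 2, fix a triple $(i,\Gamma,a)$ as in Proposition~\ref{prop:progress}, and call the depth of $\Gamma$ the {\em type} of the round.
Put $H:=\Gamma[Y_a(g_i^*)]$.
We say that the round is a {\em hit} if step 2 adds a member of $H$ to $Z(\Gamma)$.
Conditionally on the past, a bad round of type $\ell$ is a hit with probability at least $u_\ell/(2d^2R)$.

A hit increases the rank of $Z(\Gamma)\cap H$.
Indeed, the flat spanned by this set lies in $H$, so it is a proper subflat of $\Gamma$ and is covered by children.
The new element is free, and therefore lies outside it.
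This rank is less than $D$, and there are at most $d$ choices of $a$.
Hence there are at most $dDN_\ell$ hits of type $\ell$ in the whole run.

If $A_\ell$ is the number of bad rounds of type $\ell$, it follows that
\[
{\bf E}[A_\ell]\le dDN_\ell\cdot\frac{2d^2R}{u_\ell}=\frac R{10D}.
\]
By Markov's inequality, the probability of executing $R$ bad rounds is at most $1/10$.
The number of selections of depth $\ell$ is dominated by a binomial variable of mean $u_\ell$.
By Chebyshev's inequality, it exceeds $2u_\ell$ with probability at most $1/u_\ell$, and $\sum_\ell1/u_\ell\le1/20$.
So an optimal solution is recorded with probability at least $17/20$.

Finally, make the total error probability of the calls to Theorem~\ref{thm:HW} and of the sampling less than $1/10$.
Abort a run that exceeds its time bound, and check the output against the descriptions before returning it.
\qed

\subsubsection{Proofs of Propositions~\ref{prop:size}, \ref{prop:round}, and \ref{prop:progress}}\label{subsub:proofs}

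We begin with the property of the chains on which the rounding rests.
An inactive subspace never prefers a free $U$ to the point $b(\psi_\Gamma)$.
An active one prefers $b(\psi_\Gamma)$ by a fixed amount, unless it is in special position.

\begin{Lem}\label{lem:gap}
Let $U$ be free at an inner node $\Gamma$, and put $b:=b(\psi_\Gamma)$.
\begin{itemize}
\item[(1)] If $Y$ is not active, then $\ip UY\le\ip bY$.
\item[(2)] If $Y$ is active, then $\ip UY\le\ip bY-1/d+d\cdot{\bf1}\bigl[U\in\Gamma[Y]\bigr]$.
\item[(3)] $\tr b=\dim U$ and $b\ne U$.
\end{itemize}
\end{Lem}
\begin{proof}
Summation by parts in (\ref{eqn:b}) gives
\begin{equation}\label{eqn:bY}
\ip bY=\sum_{r=1}^l\sigma_r(\dim Y_{(r)}-\dim C_{r-1}).
\end{equation}
For an admissible $\psi$, apply supermodularity to $Y\cap C_r$ and $C_{r-1}$, and sum over $r$. This gives
\begin{equation}\label{eqn:greedy}
\psi(Y)\le\sum_{r=1}^l\bigl(\psi(Y_{(r)})-\psi(C_{r-1})\bigr).
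\end{equation}
Since $U$ is free, it lies in no $\Gamma[C_r]$. That is, $\ip U{C_r}=\psi_\Gamma(C_r)$ for all $r$.

(1). Use (\ref{eqn:greedy}) with $\psi=\ip U\cdot$.
Each $Y_{(r)}$ is $C_{r-1}$ or $C_r$, so the right-hand side equals (\ref{eqn:bY}).

(2). Use (\ref{eqn:greedy}) with $\psi=\psi_\Gamma$.
Every subspace lies on or below the polygon, so
\[
\psi_\Gamma(Y_{(r)})-\psi_\Gamma(C_{r-1})\le\sigma_r(\dim Y_{(r)}-\dim C_{r-1}).
\]
For some $r$, the subspace $Y_{(r)}$ is strictly between $C_{r-1}$ and $C_r$.
By maximality of the chain, the inequality is then strict.
Its left side is an integer, and $\sigma_r$ has denominator at most $d$, so the two sides differ by at least $1/d$.
Hence $\psi_\Gamma(Y)\le\ip bY-1/d$.
It remains to note that $\ip UY\le\psi_\Gamma(Y)+d\cdot{\bf1}[U\in\Gamma[Y]]$.

(3). We have $\tr b=\psi_\Gamma(V_i)=\dim U$.
If $b=U$, then $U$ is one of the $C_r$, so $\psi_\Gamma(U)=\ip UU=\dim U$.
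Then every member of $\Gamma$ equals $U$, whereas $\Gamma$ has rank at least two.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:size}.}
A profile is determined by the zero pattern of polynomially many polynomials in at most $kd^2$ variables.
By Lemmas~\ref{lem:patterns} and~\ref{lem:pieces}, the sets ${\cal G}_j$ have polynomial size and can be computed.
To express (Q1), use for each $g\in{\cal G}_j$ a scalar $\alpha_g\ge0$ and a vector in $\alpha_g(\Omega_j\cap\sigma(g))$, with $\sum_g\alpha_g=1$.
This is a linear system of polynomial size.

All measures in $Q$ are supported on the subspaces $Y=Y_a(g_i)$ with $g\in{\cal G}_j$.
On $Q$, the form $\varphi_{j,\Gamma,U}$ depends only on the numbers $\dim(U\cap Y)$ for these $Y$.
Freeness of $U$ is also read off from a zero pattern.
So Lemma~\ref{lem:patterns} gives polynomially many free subspaces representing all spread inequalities.

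QP is now an explicit convex quadratic program, and is solved exactly in polynomial time~\cite{KTK}.
If it is feasible, let $\eta$ be the Karush--Kuhn--Tucker multipliers of the spread inequalities.
They exist because all constraints are linear, and they satisfy $F+\sum\eta\varphi\ge{\rm val}$ on $Q$.
If it is infeasible, Farkas' lemma gives $\eta\ge0$ with $\sum\eta\varphi>0$ on $Q$.
In both cases $\eta$ is found by linear programming, and (\ref{eqn:mult}) holds.
\qed

\paragraph{Proof of Proposition~\ref{prop:round}.}
Fix $j$ and $i\in S_j$, and put $\nu:=\mu_{ji}$.
We claim that every vertex subspace $U$ of $\ip\nu\cdot$ belongs to ${\cal T}_i$.
Otherwise $U$ is free at some inner node $\Gamma$. Put $b:=b(\psi_\Gamma)$.
Averaging Lemma~\ref{lem:gap}~(1) and (2) over $\nu$, we get
\[
\ip\nu U-\ip\nu b\le d\,\varphi_{j,\Gamma,U}(\mu)\le0.
\]
Since $\tr b=\dim U$, it follows for every $c$ that
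\[
\ip\nu U-c\dim U\le\sum_Cb(C)\bigl(\ip\nu C-c\dim C\bigr).
\]
As $b\ne U$, the subspace $U$ is not the unique maximizer of $\ip\nu\cdot-c\dim$ for any $c$.
This contradicts Lemma~\ref{lem:HN}, and the claim follows.

By the claim, the polygon and the vertex subspaces of $\ip{\mu_{ji}}\cdot$ can be computed from its values on ${\cal T}_i$ alone.
By (Q2), these values do not depend on $j$.
Hence $x_i:=\bary\mu_{ji}$ does not depend on $j$, and is computed from (\ref{eqn:b}).

By (Q1) and Lemma~\ref{lem:bar}~(3), $(x_i)_{i\in S_j}\in\Omega_j$ for all $j$.
By Lemma~\ref{lem:bar}~(2), traces are preserved, so (Q3) gives the constraint on $\Pi$.
The same lemma gives $F(x)\le F(\mu)$, because $\|\xi(\nu)-\frac12{\bf1}\|^2=\|\xi(\nu)\|^2-\tr\nu+d_i/4$.
\qed

\paragraph{Proof of Proposition~\ref{prop:progress}.}
We construct a point of $Q$ that imitates $x^*$.
For each $j$, the restriction of $g^*$ to $S_j$ lies in a piece $X_j$ of its profile class.
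Let $g^{j1},\ldots,g^{js}$ be the sample of $X_j$, and put
\[
\mu^*_{ji}:=\frac1s\sum_{t=1}^s(g^{jt}_i,\xi^*_i).
\]
Since the profiles agree, $(g_i^{jt},\xi_i^*)_{i\in S_j}\in\Omega_j$ for all $t$, and $\ip{\mu^*_{ji}}U=\ip{x_i^*}U$ for all $U\in{\cal T}_i$.
Also $\xi(\mu^*_{ji})=\xi_i^*$.
Thus $\mu^*\in Q$ and $F(\mu^*)=F(x^*)<{\rm val}$.

Fix $j,\Gamma,U$, where $\Gamma$ is an inner node for $i$.
Write $Y^*_a:=Y_a(g_i^*)$ and $Y_a^t:=Y_a(g_i^{jt})$.
The set ${\cal U}_i$ contains the chain and a spanning set of $\Gamma$.
Hence $Y_a^t$ is active exactly when $Y_a^*$ is, and $\psi_\Gamma(Y_a^t)=\psi_\Gamma(Y_a^*)$.
The set
\[
\{g\in X_j\mid\dim(U\cap Y_a(g_i))>\dim(U\cap Y_a^*)\}
\]
is a subflat of $X_j$ that misses the restriction of $g^*$.
So it contains fewer than $D$ terms of the sample.
For all other terms, $U\in\Gamma[Y_a^t]$ implies $U\in\Gamma[Y_a^*]$.
Since $D/s=1/(2d^2)$, we obtain
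\[
\varphi_{j,\Gamma,U}(\mu^*)\le\sum_{a:\,Y_a^*\text{ active for }\Gamma}x_i^*(Y_a^*)\Bigl({\bf1}\bigl[U\in\Gamma[Y_a^*]\bigr]-\frac1{2d^2}\Bigr).
\]
Multiply by $\eta_{j,\Gamma,U}$ and sum.
With $|\eta_\Gamma|:=\sum_{j,U}\eta_{j,\Gamma,U}$, property (\ref{eqn:mult}) yields
\[
0<\sum_{\Gamma:\,|\eta_\Gamma|>0}|\eta_\Gamma|\sum_{a:\,Y_a^*\text{ active for }\Gamma}x_i^*(Y_a^*)\Bigl(\pi_\Gamma(\Gamma[Y_a^*])-\frac1{2d^2}\Bigr).
\]
Some term is positive, which proves the proposition.
\qed

\begin{Rem}[Other fields]
The assumption $\KK=GF(p)$ is used only through Theorem~\ref{thm:HW}.
Over any field, the algorithm makes polynomially many field operations and calls to an oracle that finds $\KK$-rational solutions of polynomial systems in boundedly many variables.
\end{Rem}

\section{A modular approach to the null cone over $\QQ$}\label{sec:Q}

Over $\QQ$ we have neither such an oracle nor a bound on the bit-length of the test subspaces.
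We reduce modulo a random prime instead.
The prime must have polynomially many digits, so it is essential that Theorem~\ref{thm:MNP} is polynomial in $\log p$.

\begin{Thm}\label{thm:Q}
For fixed $d,k$, feasibility of HM over $\QQ$ is in BPP.
It is equivalent to feasibility over $\CC$.
\end{Thm}
\begin{proof}
Form the instance of Lemma~\ref{lem:reduce}.
Its descriptions consist of integer polynomials $f_1,\ldots,f_M$ and of inequalities that do not depend on the field.
Call $J\subseteq[M]$ {\em good} if some nonincreasing weights in $[0,1]$ satisfy the trace constraint and all inequalities with index outside $J$.
Over any field, the instance is feasible if and only if, for some good $J$, the system
\begin{equation}\label{eqn:J}
f_r(g)=0\quad(r\in J),\qquad z_i\det g_i=1\quad(\mbox{all }i)
\end{equation}
has a solution in that field.
In particular, feasibility over $\CC$ and over $\overline\QQ$ agree.

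Suppose that there is a solution over $\overline\QQ$, and hence over a finite Galois extension of $\QQ$.
Its conjugates are solutions.
By Lemma~\ref{lem:bar}, so is the barycenter of their uniform mixture.
This barycenter is Galois invariant, so its subspaces are defined over $\QQ$.
This proves the second assertion; the argument is essentially Kempf's~\cite{Kempf}.

Suppose that the instance is feasible over $\QQ$.
Every complete flag in $\QQ^{d_i}$ is spanned by the initial columns of a matrix in $GL_{d_i}(\ZZ)$.
So (\ref{eqn:J}) has an integer solution for some good $J$, and the instance is feasible modulo every prime.

Suppose that it is infeasible.
For each good $J$, the system (\ref{eqn:J}) has no complex solution.
We use the arithmetic Nullstellensatz~\cite[Theorem 1]{KPS}.
It says that if integer polynomials in $\nu$ variables of degree at most $\delta$ have no common complex zero, then the ideal they generate over $\ZZ$ contains a nonzero integer whose bit-length is at most $\delta^\nu$ times a polynomial in $\nu$, $\delta$, their number, and the bit-length of their coefficients.
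There are at most $2^M$ sets $J$.
So the instance stays infeasible modulo all but $2^L$ primes, where $L$ is a known polynomial in the input size.

Choose a random prime with $O(L)$ digits.
With high probability it avoids these primes, and also the few primes modulo which some $v_j$ vanishes.
The $\rho_j$ remain representations modulo $p$, so the convexity promise holds.
Now apply Theorem~\ref{thm:MNP}.
\end{proof}

With the constraints used for Theorem~\ref{thm:main}~(1), this gives the first part of Theorem~\ref{thm:main}~(2).

We turn to moment polytopes.
Let $u\ne0$ be a vector in a rational representation of $G$ over $\CC$.
Its moment polytope $\Delta(u)$ consists of the sorted spectra of the moment map on the projective orbit closure of $u$.
We use the sign convention in which $\Delta(u)$ lies in the convex hull of the weights.
Let $P=(P_i)$ be a tuple of nonincreasing rational vectors $P_i\in\QQ^{d_i}$.
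For $h\in G$, let $\omega_{ia}(h)$ be the wedge product of the first $d_i-a$ columns of $h_i$, and put
\[
\beta_h(x):=\sum_i\Bigl(\sum_{a=1}^{d_i-1}(P_{ia}-P_{i,a+1})\ord_{\omega_{ia}(h)}(x_i)-P_{i1}\tr x_i\Bigr).
\]
The {\em shifting trick}, written with the Hilbert--Mumford criterion, reads as follows.

\begin{Thm}[\cite{Ness,Brion}; see \cite{BFGOWW18}]\label{thm:shift}
The set of $h\in G(\CC)$ for which no $x$ satisfies $\ord_u(x)+\beta_h(x)\ge1$ is Zariski open.
It is nonempty if and only if $P\in\Delta(u)$.
\end{Thm}

\paragraph{Proof of Theorem~\ref{thm:main}~(2).}
For $u=v$, the inequality of Theorem~\ref{thm:shift} is the system
\[
\ord_{v_j}(x)+\sum_i\chi_{ji}\tr x_i+\beta_h(x)\ge1\qquad(j\in[m]).
\]
After clearing denominators, it is an instance of HM for every integer matrix tuple $h\in G(\QQ)$.
If $P\notin\Delta(v)$, it is feasible for all $h$.

If $P\in\Delta(v)$, the $h$ for which it is feasible lie in a proper closed subset.
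Regard $h$ as a variable in (\ref{eqn:J}), with equations expressing its invertibility.
The good sets $J$ do not depend on $h$.
So these exceptional $h$ form the union of the projections of at most $2^M$ varieties.
By B\'ezout's inequality~\cite{Heintz}, the closure of each projection has at most singly exponential degree in the input size.
Each closure is proper, and so lies in a hypersurface of at most that degree.
Hence the exceptional $h$, and the singular ones, are zeros of a nonzero polynomial of singly exponential degree.
By the Schwartz--Zippel lemma, a random integer tuple $h$ of polynomial bit-length avoids them with high probability.
Apply Theorem~\ref{thm:Q} to this $h$.
\qed

\medskip
Finally, consider a rooted tree on $[n]$.
Each node $i$ has a {\em local space} $V_i$, a {\em bond space} $B_i$, and a linear map
\[
A_i:B_i\to V_i\otimes\bigotimes_{c\text{ child of }i}B_c,
\]
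where $B_i=\QQ$ at the root.
Composing the maps and evaluating at $1$ gives a {\em tree tensor network state} $T\in V_1\otimes\cdots\otimes V_n$.
For a path, this is a matrix product state.
The moment polytope $\Delta(T)$ for $\prod_iGL(V_i)$ is the {\em entanglement polytope} of $T$.

\begin{Thm}\label{thm:TTN}
Suppose that the degrees of the tree and the dimensions of all $V_i$ and $B_i$ are bounded by a constant.
Given rational maps $A_i$ with $T\ne0$ and a rational point $P$ in binary, deciding whether $P\in\Delta(T)$ is in BPP.
\end{Thm}
\begin{proof}
We first make all $A_i$ injective.
Let $M_i$ be the composite map from $B_i$ to the tensor product of the local spaces in the subtree of $i$.
Working from the leaves, replace $B_i$ by $B_i/\ker M_i$.
Each step is linear algebra in bounded dimension.
The entries of $M_i$ have polynomial bit-length, and hence so do the reduced echelon bases of these kernels.
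Clearing denominators only rescales $T$.

View $A_i$ as a tensor for the general linear groups of its local and bond spaces.
The dual factor $B_i^*$ becomes a polynomial representation after a twist by the determinant, which changes $\ord$ by a trace.
Let $x$ be filtrations of the local spaces, and $y$ filtrations of the bond spaces, with weight zero at the root.
Then $\ord_{A_i}(x,y)$ is the largest number by which $A_i$ raises all filtration levels.
We claim that
\begin{equation}\label{eqn:TTN}
\ord_T(x)=\max_y\sum_i\ord_{A_i}(x,y).
\end{equation}
The inequality $\ge$ holds because such shifts add under composition and tensor product.
For equality, go from the leaves upward, and give each nonroot $B_i$ the filtration pulled back by the injective map $A_i$.
Then $\ord_{A_i}=0$, and $A_i$ identifies $B_i$ with a filtered direct summand of its target.
The latter property is preserved by compositions and tensor products.
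So $\ord_T(x)$ equals the order of the tensor at the root, which proves (\ref{eqn:TTN}).

By (\ref{eqn:TTN}), the inequality in Theorem~\ref{thm:shift} is solvable exactly when $\sum_i\ord_{A_i}(x,y)+\beta_h(x)\ge1$ is.
This is an instance of HM with bounded $d$ and $k$.
Choose $h$ at random as in the previous proof, and apply Theorem~\ref{thm:Q}.
\end{proof}

Taking each $P_i$ uniform decides whether $T$ is semistable for $\prod_iSL(V_i)$.

\begin{thebibliography}{99}
\small

\bibitem{BrHa}
M. R. Bridson and A. Haefliger, {\em Metric Spaces of Non-positive Curvature}. Springer, Berlin, 1999.

\bibitem{Brion}
M. Brion, Sur l'image de l'application moment. In {\em Lecture Notes in Mathematics} {\bf 1296}, Springer, 1987, 177--192.

\bibitem{BFGOWW18}
P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. FOCS 2018.

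\bibitem{BFGOWW19}
P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes. FOCS 2019.

\bibitem{CCHO}
J. Chalopin, V. Chepoi, H. Hirai, and D. Osajda, Weakly modular graphs and nonpositive curvature. {\em Memoirs of the AMS} {\bf 268} (2020).

\bibitem{Clarkson}
K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small. {\em Journal of the ACM} {\bf 42} (1995), 488--499.

\bibitem{DSW}
M. L. Do\u{g}an, K. Sakabe, and M. Walter, Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters. arXiv:2609.06633.

\bibitem{FR}
C. Franks and P. Reichenbach, Barriers for recent methods in geodesic optimization. CCC 2021.

\bibitem{GGOW}
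A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, Operator scaling: theory and applications. {\em Foundations of Computational Mathematics} {\bf 20} (2020), 223--290.

\bibitem{HH}
M. Hamada and H. Hirai, Computing the nc-rank via discrete convex optimization on CAT(0) spaces. arXiv:2012.13651.

\bibitem{Heintz}
J. Heintz, Definability and fast quantifier elimination in algebraically closed fields. {\em Theoretical Computer Science} {\bf 24} (1983), 239--277.

\bibitem{HW}
M.-D. Huang and Y.-C. Wong, Solvability of systems of polynomial congruences modulo a large prime. {\em Computational Complexity} {\bf 8} (1999), 227--257.

\bibitem{IQS}
G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, Constructive non-commutative rank computation is in deterministic polynomial time. {\em Computational Complexity} {\bf 27} (2018), 561--593.

\bibitem{IOS}
Y. Iwamasa, T. Oki, and T. Soma, Algorithmic aspects of semistability of quiver representations. ICALP 2025.

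\bibitem{IM}
S. Iwata and K. Murota, A minimax theorem and a Dulmage--Mendelsohn type decomposition for a class of generic partitioned matrices. {\em SIAM Journal on Matrix Analysis and Applications} {\bf 16} (1995), 719--734.

\bibitem{IYY}
Y. Iwata, Y. Yamaguchi, and Y. Yoshida, 0/1/all CSPs, half-integral $A$-path packing, and linear-time FPT algorithms. FOCS 2018.

\bibitem{Kempf}
G. R. Kempf, Instability in invariant theory. {\em Annals of Mathematics} {\bf 108} (1978), 299--316.

\bibitem{KTK}
M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, The polynomial solvability of convex quadratic programming. {\em USSR Computational Mathematics and Mathematical Physics} {\bf 20} (1980), 223--228.

\bibitem{KPS}
T. Krick, L. M. Pardo, and M. Sombra, Sharp estimates for the arithmetic Nullstellensatz. {\em Duke Mathematical Journal} {\bf 109} (2001), 521--598.

\bibitem{Muller}
T. Muller, Harder--Narasimhan filtrations of hyperquiver representations. arXiv:2610.28028.

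\bibitem{MFK}
D. Mumford, J. Fogarty, and F. Kirwan, {\em Geometric Invariant Theory}, 3rd edition. Springer, Berlin, 1994.

\bibitem{Ness}
L. Ness, A stratification of the null cone via the moment map (with an appendix by D. Mumford). {\em American Journal of Mathematics} {\bf 106} (1984), 1281--1329.

\bibitem{RBG}
L. R\'onyai, L. Babai, and M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials. {\em Journal of the AMS} {\bf 14} (2001), 717--735.

\bibitem{TZ}
J. Thapper and S. \v{Z}ivn\'y, The power of linear programming for valued CSPs. FOCS 2012.

\bibitem{WDGC}
M. Walter, B. Doran, D. Gross, and M. Christandl, Entanglement polytopes: multiparticle entanglement from single-particle information. {\em Science} {\bf 340} (2013), 1205--1208.

\bibitem{Mod}
A polynomial time algorithm for minimizing submodular functions on modular lattices. Preprint, arXiv:2612.47210.

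\end{thebibliography}
\end{document}
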